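# On Root-$n$ Offline Policy Evaluation with an Unknown Logging Policy and a Symmetric Convex Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

When propensities are known, importance weighting evaluates any target policy with square-integrable weights with mean squared error $O(1/n)$ from $n$ rewards. We determine when this guarantee survives without the propensities. The mean reward lies in an arbitrary bounded, symmetric, convex class, and the logging policy mixes a fixed exploration distribution with a completely unknown one. We show that all targets with a square-integrable density relative to the exploration distribution can be evaluated at rate $1/n$ if and only if the class admits stable quadrature on random exploration points at the Monte Carlo rate. One convex program, minimax balancing, then attains this rate. In particular, no estimator can do so unless the metric entropy of the class is $O(\delta^{-2})$. The criterion also gives the number of reward-free logged actions needed to replace the propensities. It is of order $n^{p/2}$ when the entropy has exponent $p>2$, both under the exploration distribution and uniformly. For a single target, balancing matches every estimator after a polynomial increase in logged actions, and some polynomial increase can be necessary.

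## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged by another policy. The probabilities with which the logged actions were chosen, called propensities, are often unavailable. A production system may explore in a documented way on part of its traffic, while unrecorded rules handle the rest. The analyst then has a model of the rewards, and perhaps many further logged actions whose rewards were never measured. When is this as good as knowing the propensities?

Li, Munos and Szepesvári (2014) raised the question for bandits with $K$ actions. The regression estimator ignores the logging policy, yet they found it asymptotically minimax, in line with Hirano et al. (2003). Viewing the logging policy as an unlimited supply of unlabeled data, they suggested that knowing it probably does not help. For rich reward classes it does help (Robins and Ritov, 1997). Ma et al. (2021) showed that it can reduce the mean squared error (MSE) by a factor nearly linear in $K$. They also studied logging policies known only to be bounded below, which is the model we extend. Further lower bounds cover Hölder classes (Robins et al., 2009) and discrete covariates (Zeng et al., 2024). These constructions perturb the reward independently on disjoint cells, which a general class does not permit.

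For general classes, sufficient conditions are known. Minimax balancing weights have MSE $O(1/n)$ under Donsker-type assumptions (Kallus, 2020; Hirshberg et al., 2019; Hirshberg and Wager, 2021). They are also nearly minimax conditionally on the logged actions (Donoho, 1994; Armstrong and Kolesár, 2021). As Hirshberg et al. (2019) point out, the conditional criterion lets nature choose the reward function after seeing the actions, so it does not give a lower bound for random logs. We know of no necessary and sufficient condition that covers a general class and a given exploration distribution.

We give one for bounded, symmetric, convex classes and logging policies $(1-\alpha)\mu+\alpha\nu$, where $\mu$ is fixed and $\nu$ is arbitrary. Call a target *covered* if it has a square-integrable density with respect to $\mu$.

- We first prove a finite-sample lower bound for all estimators, in terms of a localized conditional modulus on a larger random sample (Theorem 1).
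- Our main result says that every covered target can be evaluated at rate $1/n$ exactly when a quadrature condition holds, and exactly when balancing achieves that rate (Theorem 2). It has no logarithmic gap and allows polynomially many unlabeled actions. The condition does not involve $\alpha$, so for this purpose knowing 99% of the logging policy is no better than knowing 1%.
- The quantifier over targets matters. For one target, balancing can have constant risk while another estimator matches the importance weighting guarantee (Theorem 2(iv)).
- An entropy condition close to the Donsker condition is necessary for every such class, whatever estimator is used (Theorem 3).

The proof has two steps. Averaging over unseen sample points turns a reward function chosen after the data into a valid prior, but only at a local scale. A contraction argument then passes from local to global bounds by treating the imbalance left by one set of weights as a new target.

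## 2 Multi-armed Bandit with a Reward Class

Let $\mathcal A$ be a measurable action space, finite or not, with an exploration distribution $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $\pi(f)=\int f\,d\pi$.

The reward class $\mathcal F$ is a nonempty convex set of measurable functions $f:\mathcal A\to[-1,1]$ with $\mathcal F=-\mathcal F$. After centering and scaling, the class of mean rewards in Li et al. (2014) is $[-1,1]^K$. We assume that each member of $\mathcal F$ is a pointwise limit of a sequence from one countable subset. The suprema below may then be taken over rational multiples of that subset, and are measurable.

Fix $\alpha\in(0,1)$. Actions $A_1,\dots,A_N$ are drawn independently from
$$\pi_D=(1-\alpha)\mu+\alpha\nu,$$
where $\nu$ is an unknown, arbitrary distribution. Independent rewards $R_i\sim\Phi(\cdot|A_i)$ are observed for $i\le n$, where $n\le N$. The usual problem has $N=n$. The mean reward $r_\Phi$ belongs to $\mathcal F$, and all reward variances are at most one. The value of a known target $\pi$ is $v_\Phi^\pi=\pi(r_\Phi)$. Define
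$$\mathrm{MSE}_{n,N}(\hat v)=\sup_{\nu,\Phi}\mathbb E(\hat v-v^\pi_\Phi)^2,\qquad R^*_{n,N}(\pi)=\inf_{\hat v}\mathrm{MSE}_{n,N}(\hat v).$$
Estimators may use $\mathcal F,\mu,\alpha$ and $\pi$. Constants denoted by $C$ depend only on $\alpha$.

For a covered target let $V(\pi)=\|d\pi/d\mu\|^2\ge1$. If $\pi_D$ were known, importance weighting would have MSE at most $2V(\pi)/((1-\alpha)n)$ for every class. This is our benchmark.

For $Z=(Z_1,\dots,Z_M)\in\mathcal A^M$ and $W\in\mathbb R^M$, let $\langle W,f\rangle_Z=\frac1M\sum_jW_jf(Z_j)$. Let $\|\cdot\|_Z$ be the corresponding root mean square, for both vectors and functions. Following Donoho (1994), define the modulus
$$\omega(Z;\pi,\varepsilon,s)=\sup\{\pi(f):f\in\mathcal F,\ \|f\|_Z\le\varepsilon,\ \|f\|\le s\},$$
and let $\bar\omega_M(\pi,\varepsilon,s)$ be its expectation for $Z\sim\mu^M$. We omit $s$ when $s=1$, as the last constraint is then void.

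Both $\omega$ and $R^*$ make sense for signed measures, and we identify $w\in L_2(\mu)$ with $w\,d\mu$. Our criterion is stated through
$$\Gamma_M(\varepsilon)=\sup_{\|w\|\le1}\bar\omega_M(w,\varepsilon).$$

These quantities measure quadrature error. Let $\Delta_Z(W)=\sup_{f\in\mathcal F}|\pi(f)-\langle W,f\rangle_Z|$. By duality (Lemma 2 in the appendix),
$$\omega(Z;\pi,\varepsilon)=\min_W\{\Delta_Z(W)+\varepsilon\|W\|_Z\}.\tag{1}$$
Thus $\Gamma_M(\varepsilon)=O(\varepsilon)$ means that $M$ random nodes carry weights of bounded norm that integrate all of $\mathcal F$ to accuracy $O(\varepsilon)$, both in expectation. It is a stable version of the radius of random information (Hinrichs et al., 2020).

### 2.1 A Minimax Lower Bound

**Theorem 1.** *For every target $\pi$, all $n\le N$, every integer $k\ge1$ and every $M\ge k^2N$,*
$$R^*_{n,N}(\pi)\ \ge\ \Big(\frac{\alpha}{64}\Big)^2\,\bar\omega_M\big(\pi,n^{-1/2},\sqrt{k/n}\big)^2 .$$
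*This remains true if rewards are restricted to $\{-1,1\}$.*

The proof uses a logging policy with a random finite component. This device is familiar from distribution-free inference (Barber, 2020) and from comparisons of adaptive and oblivious adversaries (Blanc et al., 2022). Here it must also hide the rewards of the exploration draws, which nature does not control.

*Proof.* Let $\hat v$ have worst-case MSE $\rho^2$. All rewards in this proof are signs. The Kullback–Leibler divergence between signs with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. Also, if two laws $P_0,P_1$ of the data are within $1/2$ in total variation, then for any number $\theta$,
$$|\theta|/2\le \mathbb E_0|\hat v|+\mathbb E_1|\hat v-\theta|.\tag{2}$$

Take $\pi_D=\mu$ and compare the mean rewards $0$ and $f\in\mathcal F$. If $n\|f\|^2\le1/2$, Pinsker's inequality and (2) give $|\pi(f)|\le4\rho$. Scaling down a general $f$ yields
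$$|\pi(f)|\le4\rho\,(1+\sqrt{2n}\,\|f\|)\qquad(f\in\mathcal F).\tag{3}$$

*Averaging.* Draw $Z\sim\mu^M$ and fix $\gamma>0$. Choose $f_Z\in\mathcal F$ with
$$\|f_Z\|_Z^2\le1/n,\qquad \|f_Z\|^2\le k/n,\qquad \mathbb E\,\pi(f_Z)\ge\bar\omega_M\big(\pi,n^{-1/2},\sqrt{k/n}\big)-\gamma .$$
By monotone convergence, $f_Z$ can be the first maximizer among the feasible members of a fixed finite list containing $0$. It is then symmetric in $Z_1,\dots,Z_M$, and its conditional expectations lie in $\mathcal F$. Put $L=kN$ and
$$g=\mathbb Ef_Z,\qquad u=\mathbb E[f_Z\mid Z_1,\dots,Z_L],\qquad h=u-g .$$

The sample contains $k$ disjoint blocks of size $L$. For each action $a$, the centered projections of $f_Z(a)$ on these blocks lie in orthogonal subspaces and have equal variances, as in Hoeffding (1948). Hence $k\,\mathbb Eh(a)^2\le\mathbb Ef_Z(a)^2$. Integrating over $a$, and using Jensen's inequality and symmetry for the other two bounds, we get
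$$\mathbb E\|h\|^2\le\frac1n,\qquad \|g\|^2\le\frac kn,\qquad \mathbb E\,u(Z_j)^2\le\frac1n\quad(j\le L).\tag{4}$$

*Two priors.* Let $\nu$ be the empirical distribution of $Z_1,\dots,Z_L$. Under $P_0$ the mean reward is zero. Under $P_1$ it is
$$r=\tfrac14\big(u-(1-\alpha)g\big)\in\mathcal F .$$
Both laws are averaged over $Z$.

We generate the actions from independent sources $S_i\in\{0,1,\dots,L\}$. With probability $1-\alpha$, $S_i=0$ and $A_i$ is a fresh draw from $\mu$. Otherwise $S_i$ is uniform on $\{1,\dots,L\}$ and $A_i=Z_{S_i}$.

Let $\tilde P$ be the auxiliary law in which $R_i$ has conditional mean
$$m_i=\tfrac14\,g(A_i)\big(\mathbb I\{S_i=0\}-(1-\alpha)\big).$$
The difference $r(A_i)-m_i$ equals $h(A_i)/4$ if $S_i=0$, and $u(Z_{S_i})/4$ otherwise. Since $|m_i|\le1/4$, data processing and (4) give $\mathrm{KL}(P_1\|\tilde P)\le1/15$.

Next we compare $\tilde P$ with $P_0$. Fix $i\le n$, and let $E_i$ be the event that $S_i$ is nonzero and equals some other source. Let $\mathcal G_i$ be generated by all actions, all other sources, all other rewards and $\mathbb I\{E_i\}$. The other sources occupy a fraction $d\le N/L=1/k$ of $\{1,\dots,L\}$, so $E_i$ has probability at most $1/k$.

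Condition on the other sources, actions and rewards. Outside $E_i$, the action $A_i$ has law $\mu$ whatever the value of $S_i$, so it carries no information about $S_i$. Therefore, outside $E_i$,
$$\tilde P(S_i=0\mid\mathcal G_i)-(1-\alpha)=\frac{1-\alpha}{1-\alpha d}-(1-\alpha)\in[0,1/k].$$
Since $A_i\sim\mu$ given all the sources,
$$\tilde{\mathbb E}\big(\tilde{\mathbb E}[R_i\mid\mathcal G_i]\big)^2\le\frac{\|g\|^2}{16}\Big(\frac1k+\frac1{k^2}\Big)\le\frac1{8n}.$$
The actions have the same law under $\tilde P$ and $P_0$. By the chain rule and Jensen's inequality,
$$\mathrm{KL}(\tilde P\|P_0)\le\sum_{i\le n}\tilde{\mathbb E}\big(\tilde{\mathbb E}[R_i\mid A_1,\dots,A_N,R_1,\dots,R_{i-1}]\big)^2\le\frac18 .$$
So $P_0$ and $P_1$ are within $\sqrt{1/30}+1/4<1/2$ in total variation.

*Separation.* Under $P_1$ the value is $\theta+\pi(h/4)$, where $\theta=\alpha\pi(g)/4$. As $h/4\in\mathcal F$, (3) and (4) give $\mathbb E|\pi(h/4)|\le6\rho$. Now (2) yields $|\theta|/2\le8\rho$, that is, $\pi(g)\le64\rho/\alpha$. Let $\gamma\to0$. $\square$

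### 2.2 Balancing Estimator

Let $A=(A_1,\dots,A_N)$ collect all logged actions. The balancing estimator is
$$\hat v_{\rm Bal}=\frac1n\sum_{i\le n}\hat W_iR_i,\qquad \hat W=\arg\min_{W\in\mathbb R^N}\Big\{\Delta_A(W)^2+\frac{\|W\|_A^2}{n}\Big\}.\tag{5}$$
It uses neither $\mu$ nor $\alpha$. For $N=n$ it is the minimax linear estimator of the papers cited above.

Suppose, for instance, that $\mathcal F=\{\theta^\top x(\cdot):|\theta|\le1\}$. Then (5) equals $\pi(x)^\top(G_N+I/n)^{-1}\frac1n\sum_{i\le n}x(A_i)R_i$, where $G_N$ is the empirical Gram matrix of all $N$ actions. This is a regularized form of the semi-supervised least-squares estimator that Li et al. (2014) questioned.

**Proposition 1.** *If $1\le M\le(1-\alpha)N/4$, then for every target,*
$$\mathrm{MSE}_{n,N}(\hat v_{\rm Bal})\le\frac{18}{1-\alpha}\,\bar\omega_M(\pi,n^{-1/2})^2 .$$

The proof is in the appendix. For $B\ge1$, call the pair $(n,N)$ *$B$-sufficient* if $R^*_{n,N}(\pi)\le BV(\pi)/n$ for every covered target.

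**Theorem 2 (When propensities can be replaced).** *In the model above, the following hold.*

*(i) Let $\kappa\ge1$ and $N=\lceil n^\kappa\rceil$. These statements are equivalent:*

- *(a) For each covered target, $R^*_{n,N}(\pi)=O(1/n)$.*
- *(b) $\Gamma_M(M^{-1/(2\kappa)})=O(M^{-1/(2\kappa)})$ as $M\to\infty$.*
- *(c) For some $B$, $\mathrm{MSE}_{n,N}(\hat v_{\rm Bal})\le BV(\pi)/n$ for all $n$ and all covered targets.*

*(ii) If $(n,N)$ is $B$-sufficient and $N'\ge CB^2N\log(2n)$, then $\mathrm{MSE}_{n,N'}(\hat v_{\rm Bal})\le CBV(\pi)/n$ for every covered target.*

*(iii) For any single target and any $N'\ge4n^2N/(1-\alpha)$, we have $\mathrm{MSE}_{n,N'}(\hat v_{\rm Bal})\le CR^*_{n,N}(\pi)$.*

*(iv) Some polynomial increase is needed in (iii). For infinitely many $n$ there is a finite problem $(\mathcal A,\mu,\mathcal F,\pi)$ with $R^*_{n,n}(\pi)\le CV(\pi)/n=Cn^{-1/12}$, while $\mathrm{MSE}_{n,N'}(\hat v_{\rm Bal})\ge1/512$ for $N'=n^{25/24}$.*

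In (a), both the estimator and the constant may depend on the target in any way. The case $\kappa=1$ is the problem without unlabeled data.

Suppose that $(n,N)$ is $B$-sufficient, and set $\beta=100\sqrt B/\alpha$. The modulus is a seminorm in $w$. The positive and negative parts of $w$ are multiples of target densities, and their norms sum to at most $\sqrt2\|w\|$. Theorem 1 therefore gives
$$\bar\omega_M\big(w,n^{-1/2},\sqrt{k/n}\big)\le\beta\|w\|/\sqrt n\qquad(w\in L_2(\mu),\ k\ge1,\ M\ge k^2N).\tag{6}$$
For bounded $k$ this concerns only functions of norm $O(n^{-1/2})$. The next lemma removes that restriction.

**Lemma 1.** *Let $J\ge1$ satisfy $16^J\ge n$. Suppose that $(n_j,N_j)$ is $B$-sufficient and $n_j\ge4^{-j}n$ for $0\le j<J$. Then $\Gamma_M(n^{-1/2})\le C\sqrt{B/n}$ for some $M\le CB^2\sum_jN_j$.*

*Proof.* Put $k=\lceil16\beta^2\rceil$, $\Sigma=\sum_jN_j$ and $M=4k^2\Sigma$. Let
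$$\varepsilon=n^{-1/2},\qquad\varepsilon_j=n_j^{-1/2},\qquad s_j=\sqrt k\,\varepsilon_j\ge4\beta\varepsilon_j,\qquad\eta_j=2^{j+1}\varepsilon\ge\varepsilon_j .$$
Inside $Z\sim\mu^M$, take disjoint batches $Z^j$ of sizes $k^2\max(N_j,\lceil4^{-j}\Sigma\rceil)$. They fit because these sizes sum to at most $k^2(\Sigma+4\Sigma/3+J)\le M$. If $\|f\|_Z\le\varepsilon$, then $\|f\|_{Z^j}\le\eta_j$ for every $j$. Define
$$\varphi_j=\sup_{\|w\|\le1}\mathbb E\sup\{\langle w,f\rangle:f\in\mathcal F,\ \|f\|_{Z^l}\le\eta_l\text{ for }j\le l<J\}.$$
Then $\Gamma_M(\varepsilon)\le\varphi_0$ and $\varphi_J\le1$.

Fix $w$ with $\|w\|\le1$, condition on $Z^j$, and write $\omega_j=\omega(Z^j;w,\varepsilon_j,s_j)$. Lemma 2 gives a decomposition
$$\langle w,f\rangle=\langle W,f\rangle_{Z^j}+\langle w',f\rangle+e(f),\qquad \varepsilon_j\|W\|_{Z^j}+s_j\|w'\|+\sup_{\mathcal F}|e|\le\omega_j .$$
For $f\in\mathcal F$ with $\|f\|_{Z^j}\le\eta_j$, it follows that
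$$\langle w,f\rangle\le(\eta_j/\varepsilon_j)\,\omega_j+\langle w',f\rangle .$$

The new target $w'$ does not depend on the later batches. Take the supremum over $f$ and then the expectation over those batches. The result is at most $(\eta_j/\varepsilon_j+\varphi_{j+1}/s_j)\,\omega_j$. By (6), $\mathbb E\omega_j\le\beta\varepsilon_j$, so
$$\varphi_j\le\beta\eta_j+\varphi_{j+1}/4 .$$
Iterating gives $\varphi_0\le4\beta\varepsilon+4^{-J}\le5\beta\varepsilon$. $\square$

*Proof of Theorem 2.* Let $J$ be the least positive integer with $16^J\ge n$.

Assume (a). The map $p_n(w)=(nR^*_{n,N}(w))^{1/2}$ is a seminorm on $L_2(\mu)$, since estimators can be added and scaled. It is continuous, because the zero estimator gives $p_n(w)\le\sqrt n\|w\|$. Every $w$ is a linear combination of at most two target densities, so $\sup_np_n(w)<\infty$. By the uniform boundedness principle, a single $B$ makes all the pairs $(n,N)$ $B$-sufficient. This argument applies to any sequence $N=N(n)$.

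Apply Lemma 1 with $n_j=\lceil4^{-j}n\rceil$ and $N_j=\lceil n_j^\kappa\rceil$. The $N_j$ sum to $O(n^\kappa)$. Hence $\Gamma_{M(n)}(n^{-1/2})=O(n^{-1/2})$ for some $M(n)\le c_1n^\kappa$, where $c_1\ge1$ does not depend on $n$.

Given a large $M$, take $n=\lfloor(M/2c_1)^{1/\kappa}\rfloor$. Then $M\ge2M(n)$ and $M^{-1/(2\kappa)}\le n^{-1/2}$. Lemma 3 in the appendix gives
$$\Gamma_M(M^{-1/(2\kappa)})\le\sqrt3\,\Gamma_{M(n)}(n^{-1/2})=O(M^{-1/(2\kappa)}),$$
which is (b).

Assume (b) and let $M=\lfloor(1-\alpha)N/4\rfloor$. For large $n$ we have $n^{-1/2}\le M^{-1/(2\kappa)}=O(n^{-1/2})$, so Proposition 1 gives (c). For the remaining $n$, inequality (8) below with $W=0$ bounds the MSE by $2$. Clearly (c) implies (a).

Part (ii) follows from Lemma 1 with $(n_j,N_j)=(n,N)$ and Proposition 1. For (iii), take $k=n$ in Theorem 1, which makes the constraint on $\|f\|$ void, and apply Proposition 1 with $M=n^2N$. Part (iv) is proved in Appendix A.3. $\square$

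### 2.3 Metric Entropy and Examples

Let $H(\delta)$ be the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise $L_2(\mu)$ distances exceed $\delta$. Let $H^*(\delta)$ be the supremum of the same quantity over all probability measures in place of $\mu$.

**Theorem 3.** *(i) If the statements of Theorem 2(i) hold, then $H(\delta)=O(\delta^{-2\kappa})$. In particular, evaluating every covered target at rate $1/n$ without unlabeled data requires $H(\delta)=O(\delta^{-2})$.*

*(ii) Suppose that $c\,\delta^{-p}\le H(\delta)\le H^*(\delta)\le c'\delta^{-p}$ for all small $\delta$, where $c,c',p>0$ and $p\ne2$. Let $N(n)\ge n$. Then $R^*_{n,N(n)}(\pi)=O(1/n)$ for every covered target if and only if $\liminf_nN(n)/n^{p/2}>0$. In that case balancing attains this rate.*

*Proof.* We first show that if $(n,N)$ is $B$-sufficient, then for some $C'=C'(\alpha,B)$,
$$H(\delta)\le H(2\delta)+C'N\qquad\text{for all }\delta\ge C'/\sqrt n.\tag{7}$$

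Let $\delta_0=16\beta/\sqrt n$, $k=\lceil(32\beta)^2\rceil$ and $M=k^2N$. Let $\mathcal P\subset\mathcal F$ be a finite $\delta_0$-separated set whose members have norm at most $2\delta_0$. Draw $f$ uniformly from $\mathcal P$, independently of $Z\sim\mu^M$, and put $Q_j=\lfloor\sqrt n f(Z_j)\rfloor$. Draw $f'$ uniformly from the members of $\mathcal P$ that produce the same vector $Q$.

The pair $(f,f')$ is exchangeable, and $(f-f')/2$ satisfies the constraints of the modulus in (6). Applying (6) with $w=f$,
$$\delta_0^2\,\mathbb P(f\ne f')\le\mathbb E\|f-f'\|^2=4\,\mathbb E\Big\langle f,\frac{f-f'}2\Big\rangle\le\frac{8\beta\delta_0}{\sqrt n}=\frac{\delta_0^2}2 .$$
By Fano's inequality, $\frac12\log|\mathcal P|-\log2$ is at most the sum of the Shannon entropies of the $Q_j$. Comparison with the law $2^{-|q|}/3$ on the integers bounds each entropy by $\log3+\mathbb E|Q_j|\le32\beta+3$. Thus $\log|\mathcal P|\le C'N$.

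Now let $\delta\ge2\delta_0$. The balls of radius $2\delta$ around a maximal $2\delta$-separated set cover $\mathcal F$. In the ball centered at $f_0$, the map $f\mapsto(\delta_0/\delta)(f-f_0)$ sends any finite $\delta$-separated subset of $\mathcal F$ to a set $\mathcal P$ as above. This proves (7).

For (i), uniform boundedness provides one $B$ for all $n$. Taking $n=\lceil(C'/\delta)^2\rceil$ in (7) gives $H(\delta)\le H(2\delta)+O(\delta^{-2\kappa})$. Sum over dyadic scales and use $H(2)=0$.

For necessity in (ii), fix an integer $q$ with $c'2^{-qp}\le c/2$, and take $\delta=C'/\sqrt n$. Applying (7) $q$ times gives $c\,\delta^{-p}/2\le qC'N(n)$ for large $n$.

For sufficiency, use $W_j=w(Z_j)$ in (1). A $\delta$-cover of $\mathcal F$ under the distribution proportional to $\sum_jw(Z_j)^2\delta_{Z_j}$ gives a $\delta\|w\|_Z$-cover of $w\mathcal F$ in $\|\cdot\|_Z$. Symmetrization and the truncated Dudley bound (see Srebro et al., 2010) then give
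$$\mathbb E\Delta_Z(W)\le C\|w\|\inf_{0<\delta\le1}\Big\{\delta+\frac1{\sqrt M}\int_\delta^1\sqrt{H^*(t)}\,dt\Big\}=\|w\|\,O(M^{-1/\max(p,2)}).$$
So $\Gamma_M(\varepsilon)\le\varepsilon+O(M^{-1/\max(p,2)})$, and Proposition 1 completes the proof. $\square$

For example, a Hölder ball of order $s<d/2$ on $[0,1]^d$, with uniform exploration, needs order $n^{d/(2s)}$ logged actions.

At the boundary, the bound $H(\delta)=O(\delta^{-2})$ does not decide the matter, but Theorem 2 does. Let $\mu$ be uniform on the circle $\mathbb R/\mathbb Z$, and consider two classes that satisfy this bound.

*Hölder functions of order $1/2$.* Let $G(a)$ be the length of the gap between sample points that contains $a$, so $\mathbb EG(a)=2/(M+1)$. Comparing $f$ with its value at the left end of each gap, and using Cauchy–Schwarz, gives
$$\langle w,f\rangle\le(1+\sqrt M\|f\|_Z)\Big(\int w^2G\,d\mu\Big)^{1/2}.$$
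Hence $\Gamma_M(M^{-1/2})\le\sqrt{8/M}$, and propensities are unnecessary. This class is not Donsker (Strassen and Dudley, 1969).

*Continuous functions with $|f|\le1$ and $\sum_l|l||\hat f_l|^2\le1$.* Points have zero capacity for this seminorm. The class therefore contains functions that vanish on any given finite set and have integral arbitrarily close to one. Theorem 1 with $k=n$ gives $R^*_{n,N}(\mu)\ge(\alpha/64)^2$ for all $n$ and $N$.

## 3 Extensions

### 3.1 Contextual Bandits

As in Li et al. (2014), context–action pairs can be treated as actions, and all results then apply to joint distributions. In this reduction the unknown component $\nu$ may shift the contexts as well as the actions, and targets range over all covered joint distributions. If the logged context distribution is fixed and known, the upper bounds still hold, but our lower bounds do not apply.

### 3.2 Markov Decision Processes

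With known dynamics, the average reward of a policy over a fixed horizon is the integral of the mean reward against its normalized occupancy measure. Suppose the log consists of independent state–action pairs from $(1-\alpha)\mu+\alpha\nu$, with rewards for $n$ of them. Theorem 1, Proposition 1 and Theorem 2(iii) then hold with the occupancy measure as the target. Condition (b) gives rate $1/n$ for every policy whose occupancy measure is covered.

## 4 Conclusions

For bounded, symmetric, convex reward classes and logging policies known only through a lower bound, we have found exactly when the $1/n$ rate of importance weighting can be kept for all covered targets without propensities. Whenever any method keeps it, minimax balancing does too. At the level of rates, the suggestion of Li et al. (2014) that the logging policy does not help therefore holds for classes with $\Gamma_M(M^{-1/2})=O(M^{-1/2})$, and fails for some target in every other class.

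We have not determined the minimax rate when the criterion fails, nor sharp constants when it holds. We also do not know whether the logarithm in Theorem 2(ii) is needed. Finally, our lower bound uses a concentrated unknown component, so logging densities that are also bounded above call for a different argument.

## A Technical Details

### A.1 Technical Lemmas

**Lemma 2.** *For any finite signed measure $\pi$, any $Z\in\mathcal A^M$ and any $\varepsilon,s>0$, there are $W\in\mathbb R^M$ and $w'\in L_2(\mu)$ with*
$$\varepsilon\|W\|_Z+s\|w'\|+\sup_{f\in\mathcal F}|\pi(f)-\langle W,f\rangle_Z-\langle w',f\rangle|\le\omega(Z;\pi,\varepsilon,s).$$
*If $s=1$, one can take $w'=0$, and (1) holds.*

*Proof.* Let $|\cdot|_{\mathcal F}$ be the gauge of $\mathcal F$. Give $\mathrm{span}(\mathcal F)\times\mathbb R^M\times L_2(\mu)$ the seminorm
$$(f,y,h)\mapsto\max\{|f|_{\mathcal F},\ \|y\|_Z/\varepsilon,\ \|h\|/s\}.$$
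On the subspace of triples $(f,f|_Z,f)$, the functional $\pi(f)$ is bounded by $\omega$ times this seminorm. The Hahn–Banach theorem extends it with the same bound, and the extension has the form $e(f)+\langle W,y\rangle_Z+\langle w',h\rangle$. Maximize separately over $f\in\mathcal F$, $\|y\|_Z\le\varepsilon$ and $\|h\|\le s$.

For $s=1$, omit the third factor. The remaining direction of (1) is the Cauchy–Schwarz inequality. $\square$

**Lemma 3.** *If $M'\ge2M$ and $Z\sim\mu^{M'}$, then $\mathbb E\,\omega(Z;\pi,\varepsilon)^2\le3\,\bar\omega_M(\pi,\varepsilon)^2$.*

*Proof.* Fix $Z$ and $f\in\mathcal F$ with $\|f\|_Z\le\varepsilon$. Draw two disjoint subsamples $Z',Z''$ of size $M$ uniformly at random. Put $x=\|f\|_{Z'}^2/\varepsilon^2$ and $y=\|f\|_{Z''}^2/\varepsilon^2$, which have means at most one. The function $f/\max(1,\sqrt x)$ is feasible for $Z'$, and similarly for $Z''$. By Jensen's inequality,
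$$\mathbb E[\omega(Z';\pi,\varepsilon)\,\omega(Z'';\pi,\varepsilon)\mid Z]\ge\pi(f)^2\,\mathbb E\Big[\frac1{1+x+y}\,\Big|\,Z\Big]\ge\frac{\pi(f)^2}3 .$$
Take the supremum over $f$ and then expectations. Unconditionally, $Z'$ and $Z''$ are independent with law $\mu^M$. $\square$

### A.2 Proof of Proposition 1

The objective in (5) is strictly convex, so $\hat W$ is unique and is permuted along with the actions. By exchangeability, we may regard the labeled indices as a uniformly random $n$-subset of $\{1,\dots,N\}$.

Given the actions, the estimator then has mean $\langle\hat W,r_\Phi\rangle_A$. The reward noise and the choice of subset each contribute at most $\|\hat W\|_A^2/n$ to its variance. Hence
$$\mathbb E(\hat v_{\rm Bal}-v^\pi_\Phi)^2\le2\,\mathbb E\min_W\{\Delta_A(W)^2+\|W\|_A^2/n\}.\tag{8}$$

Write $\bar\omega=\bar\omega_M(\pi,n^{-1/2})$. Let $Z$ list the actions that came from the component $\mu$, and let $D$ be their number.

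Suppose that $D\ge(1-\alpha)N/2$, so that $D\ge2M$. Take the optimal weights in (1) for $Z$, multiply them by $N/D$, and give all other actions weight zero. The objective is at most $(N/D)\,\omega(Z;\pi,n^{-1/2})^2$. By Lemma 3, this case contributes at most $6\bar\omega^2/(1-\alpha)$ to the expectation in (8).

By Chernoff's bound, the other case has probability at most $e^{-(1-\alpha)N/8}\le3/((1-\alpha)n)$. There we use $W=0$. Since $f/\sqrt n$ is feasible for every $f\in\mathcal F$ and every sample, $\Delta_A(0)^2\le n\bar\omega^2$. This case contributes at most $3\bar\omega^2/(1-\alpha)$. $\square$

### A.3 Proof of Theorem 2(iv)

In the following problem, a few actions may have atypical rewards. Each such action leaves a trace on other actions, and products of rewards reveal the trace. Implicit constants depend only on $\alpha$.

Let $t$ be a large integer, and put $n=t^{24}$, $N'=t^{25}$, $T=t^8$ and $K=8t^{17}$. There are *primary* actions $j\le T$ and *auxiliary* actions $(j,l)$ with $l\le K$. The distribution $\mu$ spreads mass $t^2/n$ evenly over the primary actions and the rest evenly over the auxiliary ones. The target is uniform on the primary actions, so $V(\pi)/n=t^{-2}=n^{-1/12}$.

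The class $\mathcal F$ consists of the functions
$$f(j,l)=b_{jl},\qquad f(j)=\theta+\bar b_j,\qquad\bar b_j=\frac1K\sum_lb_{jl},$$
where $|\theta|\le1/8$, $|b_{jl}|\le1/2$ and $\sum_j\max_l|b_{jl}|\le2t^3$. It is bounded, symmetric and convex, and $|\pi(f)-\theta|\le2t^{-5}$.

*A good estimator from $n$ observations.* Each auxiliary action is logged at least twice with probability at least $c_0t^{-2}$, for some $c_0=c_0(\alpha)>0$. For each $(j,l)$ logged at least twice, multiply its first two rewards, and let $U_j$ be the sum of these products over $l$. Given the actions, $U_j$ has mean
$$\bar U_j=\sum_lb_{jl}^2\,\mathbb I\{(j,l)\text{ is logged at least twice}\}.$$
Put $\tau=c_0Kt^{-4}/4=2c_0t^{13}$, and discard $j$ if $U_j>\tau$. The estimate is the average of the first rewards of the logged primary actions that remain, clipped to $[-1,1]$. It is zero if none remain.

The conditional variances of the $U_j$ sum to at most $2n$. By Chebyshev's inequality, $|U_j-\bar U_j|\le\tau/2$ for all $j$, except with probability $8n/\tau^2=O(t^{-2})$.

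If $|\bar b_j|>1/t$, then $\mathbb E\bar U_j\ge c_0t^{-2}K\bar b_j^2\ge4\tau$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of $\bar U_j$ is at most its mean. Hence $\bar U_j\ge2\tau$ for all such $j$, except with probability $T/\tau=O(t^{-5})$.

On these two events, every remaining $j$ has $|\bar b_j|\le1/t$. Since $\sum_j\bar U_j\le Kt^3$, at most $2Kt^3/\tau=O(t^7)\le T/2$ indices are discarded.

Except with probability $O(t^{-2})$, the component $\mu$ produces at least $\lfloor(1-\alpha)t^2/2\rfloor$ primary draws. Keep that many of them. Their locations are uniform and independent of the auxiliary data. Except with a further probability $O(t^{-2})$, they are distinct and at least a quarter of them remain.

Given the actions and the auxiliary rewards, the average then has bias $O(1/t)$ and variance $O(t^{-2})$. On the exceptional events the error is at most $2$. So $R^*_{n,n}(\pi)=O(t^{-2})$.

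*Failure of balancing with $N'$ actions.* Let $\pi_D=\mu$. By Markov's and Chebyshev's inequalities, the following event has probability at least $1/2$: at most $4t^3$ primary actions are logged, and for each $j$ at least $K/2$ of the actions $(j,l)$ are not logged.

On this event, define $f^*\in\mathcal F$ as follows. Take $\theta=1/8$. For each logged $j$, put $b_{jl}=-1/2$ on exactly $K/2$ unlogged actions, and set all other coefficients to zero. Then $f^*$ equals $-1/8$ on logged primary actions and zero on logged auxiliary ones.

Let $x=\frac1{N'}\sum_i\hat W_i\,\mathbb I\{A_i\text{ is primary}\}$. Optimality of $\hat W$ gives
$$\tfrac18-2t^{-5}+\tfrac x8\le\Delta_A(\hat W)\le\Delta_A(0)\le\tfrac18+2t^{-5},$$
so $x\le1/2$.

Now let the true mean reward have $\theta=1/8$ and $b=0$, so that its value is $1/8$. Given the unordered actions, $\hat v_{\rm Bal}$ has mean $x/8\le1/16$ on the event above. Its MSE is therefore at least $\frac12\cdot\frac1{256}$. $\square$
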